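# Consistency under the Null of Nonparametric Bayes Tests on Manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Bhattacharya and Dunson proposed a Bayes factor, built from Dirichlet process kernel mixtures, for testing whether features on a compact manifold have the same distribution in $L$ groups. They proved that it diverges when the groups differ. We study the case in which they do not. On a general compact metric space, with no smoothness condition on the common density, the Bayes factor tends to zero almost surely and faster than every power of the sample size $n$, provided that the density is not a finite mixture of kernels. On the sphere $S^d$, $d\ge2$, with von Mises-Fisher kernels and the conjugate precision prior of those authors, the test is consistent under both hypotheses at every density of finite entropy. With a fixed precision prior and a bounded Dirichlet density for the label probabilities, the Bayes factor has exact order $n^{-(k-1)(L-1)/2}$ at a non-uniform mixture of $k$ von Mises-Fisher densities. Among non-uniform null densities of finite entropy, consistency then fails precisely at the single kernels.

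*Key words and phrases.* Anti-concentration; Bayes factor consistency; Dirichlet process mixture; Marginal likelihood; Spherical data; Test of homogeneity.

## 1. Introduction

Deciding whether several groups share a distribution is a basic task in the analysis of directions and shapes. Let $X$ be a feature in a compact metric space and $Y\in\{1,\dots,L\}$ a group label. The null hypothesis $H_0$ is that $X$ and $Y$ are independent. One reason to use a Bayes factor is that it can report evidence in favor of $H_0$. Such reports are justified in large samples only if the Bayes factor against $H_0$ tends to zero when $H_0$ holds.

Bhattacharya and Dunson [4] model both hypotheses by Dirichlet process (DP) mixtures. Their Theorem 3.1 shows that, under a Kullback-Leibler (KL) support condition, the Bayes factor grows exponentially under the alternative. For the null they report only simulations, which suggest slow convergence to zero. The usual KL argument ([6], [18]) cannot decide this case, because both models have the truth in their KL support.

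Known results under the null concern other comparisons. A point null or a parametric null is treated in [6], [14] and [10], the last of which tests a finite mixture against a DP mixture. The general conditions of [8] require sharp upper bounds on prior mass, which are difficult to obtain for DP mixtures. For comparing groups, [11] proves consistency of a truncated Pólya tree test, and [13] obtains polynomial null rates when the groups share a fixed finite set of kernels. In [3], where both hypotheses are DP-based mixtures, null consistency is left open. Closest to our finite mixture results is [1], which gives a lower bound on the marginal likelihood of a Euclidean DP location mixture, with a known kernel, at a finite mixture truth.

We prove null consistency of the Bayes factor of [4] under the same KL condition on the truth that is used there under the alternative. Our general argument does not estimate the two marginal likelihoods separately. It conditions on the features and shows that the alternative model rarely predicts labels that are as evenly spread over the feature space as independent labels are. When the kernels are wide, this is detected by a fixed number of test functions. When they are narrow, it is detected by a growing number of local ones.

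In §2 we state the general theorem. In §3 we specialize to the sphere, where we obtain consistency at every density of finite entropy for one precision prior, and exact rates and a necessary and sufficient condition for others. §4 discusses the scope of the results, and the Appendix (§5) contains the proofs.

## 2. Nonparametric Bayes Testing

**2.1. Kernel mixture model and Bayes factor.** Let $(\mathbb X,\rho)$ be a compact metric space with a finite Borel measure $\lambda_1$, and let $\mathcal M(\mathbb X)$ be its space of probability measures, with the weak topology. Fix $L\ge2$ and put $r=L-1$. For $\mu\in\mathbb X$ and $\kappa\ge0$, let $K(\cdot;\mu,\kappa)$ be a probability density with respect to $\lambda_1$. For a probability measure $P$ on pairs $(\mu,\nu)$, where $\nu$ is a probability vector of length $L$, set
$$f(x,y;P,\kappa)=\int \nu_yK(x;\mu,\kappa)\,dP,\qquad g(x;P,\kappa)=\int K(x;\mu,\kappa)\,dP .$$
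The prior on $(P,\kappa)$ is
$$\Pi_n=DP\big(w_0\,H\otimes \mathrm{Diri}(\mathbf a)\big)\otimes\pi_n .$$
Here $w_0>0$, $H\in\mathcal M(\mathbb X)$ and $\mathbf a\in(0,\infty)^L$ are fixed, while the precision prior $\pi_n$ may depend on $n$. For data $\mathbf x=(x_i)_{i\le n}$, $\mathbf y=(y_i)_{i\le n}$ and a fixed $\mathbf b\in(0,\infty)^L$, define
$$m_1=\int\prod_i f(x_i,y_i;P,\kappa)\,d\Pi_n,\quad m_X=\int\prod_i g(x_i;P,\kappa)\,d\Pi_n,\quad m_Y=\int\prod_i\nu_{y_i}\,\mathrm{Diri}(d\nu;\mathbf b).$$
The Bayes factor of [4, (3.6)] is
$$BF=\frac{m_1}{m_X\,m_Y}.$$

The data are iid from a density $f_t$. We write $g_t$ for the density of $X$, $G$ for its law, and $p_l=\Pr(Y=l)$, assumed positive for all $l$. Thus $H_0$ says that $f_t(x,l)=g_t(x)p_l$ almost everywhere.

**2.2. Consistency of the Bayes factor.** Fix a closed set $\mathcal J\subseteq[0,\infty]$ such that $\pi_n(U^c)$ is exponentially small in $n$ for every open $U\supseteq\mathcal J$. The choice $\mathcal J=[0,\infty]$ is always allowed. The *order* $k(g_t)$ is the least $k$ for which
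$$g_t=\sum_{j=1}^k w_j^0K(\cdot;\mu_j^0,\kappa_0)\quad\text{a.e.}\tag{2.1}$$
for some probability vector $w^0$, locations $\mu_j^0$ and finite $\kappa_0\in\mathcal J$. If there is no such representation, $k(g_t)=\infty$.

Below, $c$ and $C$ denote positive constants that may change between occurrences, and $B(\mu,\epsilon)$ is an open ball.

**THEOREM 2.1.** *Suppose that the following hold for some positive $c_1,c_2,c_3,\gamma$.*

**B1:** *$K$ is continuous and positive, $\inf_{x,\kappa}\int K(x;\mu,\kappa)\lambda_1(d\mu)>0$, and*
$$|K(x;\mu,\kappa)-K(x;\tilde\mu,\tilde\kappa)|\le C(1+\kappa+\tilde\kappa)^{c_1}\{\rho(\mu,\tilde\mu)+|\kappa-\tilde\kappa|\}.$$

**B2:** *$H(B(\mu,\epsilon))\ge c\epsilon^{c_2}$ and $\lambda_1(B(\mu,\epsilon))\le C\epsilon^{c_3}$ for all $\mu$ and $0<\epsilon\le1$.*

**B3:** *$\sup_\mu\int_{\rho(x,\mu)>\kappa^{-\gamma}}K(x;\mu,\kappa)\lambda_1(dx)\to0$ as $\kappa\to\infty$.*

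**B4:** *For each $\epsilon>0$ there is a nonzero finite measure $\Pi^\epsilon$, carried by $\{(P,\kappa):KL(f_t;f(\cdot;P,\kappa))<\epsilon\}$, such that $\Pi_n\ge e^{-n\epsilon}\Pi^\epsilon$ for all large $n$.*

*Then the following conclusions hold.*

*(a) $n^{-1}\log BF$ converges a.s. to the mutual information of $X$ and $Y$.*

*(b) If $H_0$ holds and $k(g_t)=\infty$, then $n^A\,BF\to0$ a.s. for every $A>0$.*

*(c) Suppose that $H_0$ holds, $k=k(g_t)<\infty$, all $a_l\ge1$, and $\pi_n=\pi$ has a density bounded away from zero near the $\kappa_0$ of (2.1). Then*
$$BF=O_P\big(n^{-(k-1)r/2}(\log n)^{2kr}\big).$$
*In particular, $BF\to0$ in probability if $k\ge2$.*

Part (a) follows from the standard argument of [18] and is included for completeness. The new statements are (b) and (c).

When $\pi_n$ does not depend on $n$, **B4** is exactly the KL condition of [4, Theorem 3.1]. No upper bound on the tail of the precision prior is required.

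Assumptions **B1**–**B3** do not involve the truth. They hold on a compact connected Riemannian manifold of dimension $d\ge1$ without boundary, with its volume measure, when $H$ has a positive continuous density and $K\propto\exp\{-\kappa\rho^2(x,\mu)/2\}$. Here $\rho$ may be the geodesic distance or the chord distance of a smooth embedding. Indeed, the normalizing constant is of order $(1+\kappa)^{-d/2}$ uniformly in $\mu$, the function $\log K$ is $C\kappa$-Lipschitz in $\mu$ and $C$-Lipschitz in $\kappa$, and one can take $\gamma=1/4$.

## 3. Application to the unit sphere $S^d$

Let $\mathbb X=S^d$ with its volume measure, let $H$ have a positive continuous density, and take the von Mises-Fisher (vMF) kernel
$$K(x;\mu,\kappa)=c_d(\kappa)^{-1}e^{\kappa x'\mu}.$$
This is the chord distance example above, so **B1**–**B3** hold. We say that $g_t$ has *finite entropy* if $\int g_t\log g_t\,d\lambda_1<\infty$. This is necessary for **B4**, since each density in the model is bounded.

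**3.1. The conjugate precision prior.** To obtain a gamma full conditional, [4, (4.3)] uses
$$\pi_n(\kappa)\propto c_d(\kappa)^n\,\kappa^{a_0+nd/2-1}e^{-\kappa(n+b_0)},\qquad a_0,b_0>0.\tag{3.1}$$
This prior was chosen for computational reasons, but it also eliminates all exceptional null densities.

**THEOREM 3.1.** *Let $d\ge2$, let $\pi_n$ be given by (3.1), and let $w_0,\mathbf a,\mathbf b$ be arbitrary. Suppose that $g_t$ has finite entropy. If $H_0$ is false, $BF\to\infty$ a.s. at an exponential rate. If $H_0$ is true, $n^ABF\to0$ a.s. for every $A>0$.*

By Theorem 2.1(a), the decay under $H_0$ cannot be exponential.

**3.2. Fixed precision priors.** Now let $\pi_n=\pi$ have a positive continuous density on $(0,\infty)$, for example a gamma density, and take $\mathcal J=[0,\infty]$.

**THEOREM 3.2.** *Let $d\ge1$. Suppose that $H_0$ holds and that $g_t$ is non-uniform with finite entropy. Put $k=k(g_t)$.*

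*(a) If $k=\infty$, then $n^ABF\to0$ a.s. for every $A>0$.*

*(b) If $k<\infty$, then $1/BF=O_P(n^{(k-1)r/2})$. If also all $a_l\ge1$, then*
$$\log BF=-\frac{(k-1)(L-1)}2\log n+O_P(1).$$

*Consequently, when all $a_l\ge1$, $BF\to0$ in probability if and only if $g_t$ is not a vMF density. The failure at non-uniform vMF densities occurs for every $\mathbf a$.*

For $L=2$ the exponent agrees with that of [13] for $k$ fixed kernels. Here the number of kernels, their locations and their precision are all unknown.

## 4. Discussion

Under the alternative model, each kernel needed to describe the features carries $L-1$ free label probabilities. Under the null model there are $L-1$ in total. Theorem 3.2 shows that the Bayes factor charges $\frac12\log n$ for each additional parameter, although the DP has infinitely many atoms. If one kernel suffices, there is no such charge and evidence for the null stays bounded in probability. The prior (3.1) avoids this by driving the precision to infinity.

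Three cases are not settled here. We do not treat data-dependent hyperparameters, which are used in the numerical examples of [4]. Our upper bounds at finite order assume $a_l\ge1$. Finally, the uniform density, which is covered by Theorem 3.1, is excluded from Theorem 3.2 because it lies on the boundary $\kappa=0$.

## 5. Appendix

We write $Q\phi=\int\phi\,dQ$, and $|\cdot|$ is the Euclidean norm. We use the standard stick-breaking [16], gamma process and Chinese restaurant representations of the DP. We also use the fact that, for a finite partition, the vector of cell masses is Dirichlet and is independent of the normalized restrictions to the cells, which are independent DPs. See [9, Chapter 4].

**5.1. Proof of Theorem 2.1(a).** We first show that
$$n^{-1}\log\frac{m_1}{\prod_if_t(x_i,y_i)}\to0,\qquad n^{-1}\log\frac{m_X}{\prod_ig_t(x_i)}\to0\quad\text{a.s.}\tag{5.1}$$
Both ratios have expectation at most one, so the upper limits are at most zero by Markov's inequality and the Borel-Cantelli lemma. For the lower limits, use **B4** and apply Jensen's inequality to the normalization of $\Pi^\epsilon$. The strong law gives lower limits of at least $-2\epsilon$, since marginalization does not increase KL divergence. This proves (5.1).

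Let $\hat p$ be the vector of sample label proportions. Stirling's formula gives
$$\log\frac{\prod_ip_{y_i}}{m_Y}=\frac r2\log n-nKL(\hat p;p)+O(1)\quad\text{a.s.}\tag{5.2}$$
The term $nKL(\hat p;p)$ is nonnegative, is $O_P(1)$, and is $o(n)$ a.s. Hence
$$n^{-1}\log BF=n^{-1}\sum_i\log\frac{f_t(x_i,y_i)}{g_t(x_i)p_{y_i}}+o(1)\quad\text{a.s.},$$
and the strong law proves (a). $\square$

**5.2. Proof of Theorem 2.1(b) and (c).** Let $\mathbb M$ be the joint law of the data and the latent variables under the alternative model. Under $\mathbb M$ we independently draw $\kappa\sim\pi_n$, a Chinese restaurant partition $S_1,\dots,S_N$ of $\{1,\dots,n\}$, locations $\mu_j\sim H$ and vectors $\nu_j\sim\mathrm{Diri}(\mathbf a)$. For $i\in S_j$ we then independently draw $x_i\sim K(\cdot;\mu_j,\kappa)$ and $y_i\sim\nu_j$. Write $\omega=(\kappa,(S_j,\mu_j)_{j\le N})$. Given $(\mathbf x,\omega)$, the $\nu_j$ are still iid $\mathrm{Diri}(\mathbf a)$.

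Put $R_n=m_1/(m_X\prod_ip_{y_i})$, and let $E_t$ denote expectation under the truth. Under $H_0$, for any set $A_n$ of samples,
$$BF=O(n^{r/2})\,R_n\ \text{ a.s.},\qquad E_t(R_n1_{A_n}\mid\mathbf x)=\mathbb M(A_n\mid\mathbf x).\tag{5.3}$$
We therefore seek sets $A_n$ that are likely under the truth and unlikely under $\mathbb M(\cdot\mid\mathbf x)$.

Call events $F_n$ depending on $(\mathbf x,\omega)$ *negligible* if, a.s. under the truth, $\mathbb M(F_n\mid\mathbf x)=O(n^{-A})$ for every $A$. As in [2], exponentially small $\mathbb M(F_n)$ implies negligibility. This follows from (5.1), the Borel-Cantelli lemma and
$$E_t\Big[\mathbb M(F_n\mid\mathbf x)\frac{m_X}{\prod_ig_t(x_i)}\Big]\le\mathbb M(F_n).\tag{5.4}$$
Since $N$ is a sum of independent Bernoulli variables with means $w_0/(w_0+i-1)$, Markov's inequality for $e^N$ gives
$$\mathbb M(N>v)\le Cn^{2w_0}e^{-v}.\tag{5.5}$$
In particular, $\{N>\epsilon n\}$ is negligible for each $\epsilon>0$.

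Say that $s_1,\dots,s_N\in\mathbb R^q$ are *$(k,\Lambda)$-spread* if $\sum_j\operatorname{dist}(s_j,W)\ge\Lambda$ for every linear subspace $W$ of dimension less than $k$. The first of our four lemmas uses the classical characteristic function approach to concentration functions. See [15] for its history and for related bounds.

**LEMMA 5.1.** *Let $s_1,\dots,s_N$ be $(k,\Lambda)$-spread with $\Lambda>0$, and let the $\nu_j$ be iid $\mathrm{Diri}(\mathbf a)$. Let $\tau>0$ and $z_1,\dots,z_r\in\mathbb R^q$.*

*(a) There are $C_0,\theta>0$, depending only on $\mathbf a$, such that*
$$\Pr\Big(\Big|\sum_j\nu_{j1}s_j-z_1\Big|\le\tau\Big)\le(C_0N\tau^2/\Lambda^2)^{\theta k}.$$

*(b) If all $a_l\ge1$, then, with $C$ depending only on $\mathbf a$ and $k$,*
$$\Pr\Big(\Big|\sum_j\nu_{jl}s_j-z_l\Big|\le\tau\text{ for all }l\le r\Big)\le C(N\tau/\Lambda)^{kr}.$$

PROOF. (a) Let $\chi$ be the characteristic function of the beta variable $\nu_{11}$. It satisfies $|\chi(v)|\le1-cv^2$ near zero and $|\chi(v)|<1$ for $v\ne0$, and it decays polynomially at infinity. Hence, for some $\beta>0$,
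$$|\chi(v)|\le(1+v^2)^{-\beta}=Ee^{-\Gamma v^2},\qquad\Gamma\sim\mathrm{Gam}(\beta,1).$$
Let $Z=\sum_j\nu_{j1}s_j-z_1$, let $\xi$ be standard normal in $\mathbb R^q$, and let the $\Gamma_j$ be independent copies of $\Gamma$. Then
$$\begin{aligned}
\Pr(|Z|\le\tau)&\le e^{k/2}Ee^{-k|Z|^2/(2\tau^2)}\le e^{k/2}E\prod_j\big|\chi(\sqrt k\,\xi's_j/\tau)\big|\\
&\le e^{k/2}E\det\Big(I+\frac{2k}{\tau^2}\sum_j\Gamma_js_js_j'\Big)^{-1/2}.
\end{aligned}$$
Let $v_J$ be the Gram determinant of $(s_j)_{j\in J}$. The determinant above is at least one. By the Cauchy-Binet formula it is also at least $(2k/\tau^2)^k\sum_{|J|=k}v_J\prod_{j\in J}\Gamma_j$.

Take $\theta=\min(\beta,1)/2$, so that $E\Gamma^{-\theta}<\infty$. Replace the exponent $-1/2$ by $-\theta$ and apply Jensen's inequality with weights proportional to $v_J$. This gives
$$\Pr(|Z|\le\tau)\le e^{k/2}(E\Gamma^{-\theta})^k\Big\{(2k/\tau^2)^k\sum_{|J|=k}v_J\Big\}^{-\theta}.$$
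Finally, the spread condition and the Cauchy-Schwarz inequality, applied to one index at a time, give
$$k!\sum_{|J|=k}v_J=\sum_{j_1,\dots,j_k}\prod_{i=1}^k\operatorname{dist}^2\big(s_{j_i},\operatorname{span}(s_{j_1},\dots,s_{j_{i-1}})\big)\ge(\Lambda^2/N)^k.$$
Since $k^k\ge k!$, (a) follows.

(b) Successively select $k$ of the vectors, each at distance at least $\Lambda/N$ from the span of its predecessors. Condition on the $\nu_j$ with unselected indices. For each $l$, the $k$ remaining variables $\nu_{jl}$ must lie in a set of volume at most $C(N\tau/\Lambda)^k$. The joint density of these $kr$ variables is bounded. $\square$

The next lemma produces spread vectors from the order of $g_t$. It does not require identifiability of the mixing measure.

**LEMMA 5.2.** *For every finite $k\le k(g_t)$ there are $\delta>0$ and a continuous $\phi:\mathbb X\to\mathbb R^q$, with $|\phi|\le1$, such that the vectors $s_j=\sum_{i\in S_j}\phi(x_i)$ are $(k,\delta n)$-spread outside negligible events.*

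PROOF. Let $K_{\mu,\kappa}$ be the law with density $K(\cdot;\mu,\kappa)$, and set $K_{\mu,\infty}=\delta_\mu$. By **B1** and **B3**, this family is weakly continuous on $\mathbb X\times[0,\infty]$.

Suppose that $\int K_{\mu,\kappa}Q(d\mu)=G$ with $\kappa\in\mathcal J$. We claim that $\{K_{\mu,\kappa}:\mu\in\operatorname{supp}Q\}$ spans a space of dimension at least $k$. If $\kappa=\infty$, this holds because $Q=G$ is nonatomic by **B2**. If $\kappa<\infty$ and the dimension is $k'<\infty$, these measures form a compact subset of an affine space of dimension $k'-1$. By Carathéodory's theorem, $G$ is a convex combination of at most $k'$ of them, so $k'\ge k(g_t)$.

Choose a dense sequence $(\phi_i)$ in the unit ball of $C(\mathbb X)$, and put $\Phi_q(\mu,\kappa)=(K_{\mu,\kappa}\phi_i)_{i\le q}$. The sets
$$U_q=\Big\{(Q,\kappa):\int\Phi_q\,dQ\ne(G\phi_i)_{i\le q}\ \text{ or }\ \operatorname{rank}\int\Phi_q\Phi_q'\,dQ\ge k\Big\}$$
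are open and increasing. By the claim, they cover the compact set $\mathcal M(\mathbb X)\times\mathcal J$. Hence some $U_q$, with $q\ge k$, contains $\mathcal M(\mathbb X)\times\mathcal J'$ for a compact neighborhood $\mathcal J'$ of $\mathcal J$.

Put $\phi=q^{-1/2}(\phi_i)_{i\le q}$ and $\Phi=q^{-1/2}\Phi_q$. By continuity and compactness there is $\delta>0$ such that
$$\Big|\int\Phi\,dQ-G\phi\Big|+\int\operatorname{dist}(\Phi,W)\,dQ\ge4\delta\tag{5.6}$$
for all $Q$, all $\kappa\in\mathcal J'$ and all $W$ of dimension $k-1$.

Let $F_n$ be the event that $\sum_j\big|s_j-|S_j|\Phi(\mu_j,\kappa)\big|>\delta n$. Hoeffding's inequality, with a union bound over coordinates and over one sign per cluster, gives
$$\mathbb M(F_n\mid\omega)\le q2^Ne^{-\delta^2n/(2q^2)}.$$
By (5.5), $F_n$ is negligible. So is $\{\kappa\notin\mathcal J'\}$. Also, $|n^{-1}\sum_i\phi(x_i)-G\phi|\le\delta$ eventually, a.s.

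Outside these exceptions, apply (5.6) to $Q=n^{-1}\sum_j|S_j|\delta_{\mu_j}$. The first term is at most $2\delta$, so the second is at least $2\delta$. Therefore $\sum_j\operatorname{dist}(s_j,W)\ge\delta n$. $\square$

We next show that wide kernels lead to few clusters. We use two consequences of **B2**. First, a maximal $\epsilon$-separated subset of $\mathbb X$ has at most $C\epsilon^{-c_2}$ points. Second, if $Q^*\in\mathcal M(\mathbb X)$ has $q$ atoms and $\epsilon\le1/2$, the location marginal $Q$ of the DP satisfies
$$\Pr\{W_1(Q,Q^*)\le C\epsilon\}\ge(c\epsilon/q)^{Cq},\tag{5.7}$$
where $W_1$ is the Wasserstein distance. To see this, write $Q^*$ in stick-breaking form with last fraction one. Require each of the first $q$ stick-breaking fractions of $Q$ to be within $\epsilon/q$ of its target, and each of the first $q$ locations to be within $\epsilon$ of its target.

**LEMMA 5.3.** *There are $\eta,\sigma>0$ such that $\{\kappa\le n^\sigma,\ N>n^{1-\eta}\}$ is negligible.*

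PROOF. Put $\eta=1/(6c_2+3)$, $\sigma=\eta/c_1$, $u=n^{-2\eta}$ and $\epsilon=n^{-6\eta}$. Fix $\mathbf x$ and $\kappa\le n^\sigma$. Let $\hat Q$ maximize $\prod_ig(x_i;Q,\kappa)$ over $\mathcal M(\mathbb X)$, and let $\ell^*>0$ be the maximum.

Set $\tilde Q=(1-u)\hat Q+u\lambda_1/\lambda_1(\mathbb X)$. By **B1**, $g(\cdot;\tilde Q,\kappa)\ge cu$. If $W_1(Q,\tilde Q)\le C\epsilon$, the corresponding densities differ uniformly by at most $Cn^{-5\eta}=o(u^2)$. For large $n$ it follows that
$$g(\cdot;Q,\kappa)\ge(1-u)g(\cdot;\tilde Q,\kappa)\ge(1-u)^2g(\cdot;\hat Q,\kappa).$$
Move $\tilde Q$ to a maximal $\epsilon$-separated set, which has $O(n^{1-3\eta})$ points, and use (5.7). The density of $\mathbf x$ given $\kappa$ under $\mathbb M$ is then at least
$$\ell^*\exp(-Cn^{1-2\eta}).\tag{5.8}$$

For any $Q$, $\mu$ and $i$, the likelihood of $(1-1/n)Q+\delta_\mu/n$ is at most $\ell^*$. Consequently
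$$K(x_i;\mu,\kappa)\prod_{i'\ne i}g(x_{i'};Q,\kappa)\le en\ell^*.$$
Let $M=\lfloor n^{1-\eta}\rfloor$. If $N>M$, some observation is allocated to a stick-breaking atom with index greater than $M$. These atoms have expected total weight $\{w_0/(1+w_0)\}^M$. Summing over the observation concerned, the event $\{N>M\}$ contributes at most $en^2\ell^*\{w_0/(1+w_0)\}^M$ to the density of $\mathbf x$ given $\kappa$.

Dividing by (5.8) gives $\mathbb M(N>M\mid\mathbf x,\kappa)\le\exp(-cn^{1-\eta})$ for large $n$, uniformly in $\mathbf x$ and $\kappa\le n^\sigma$. $\square$

For narrow kernels we use local test functions. Put $k_n=\lceil(\log n)^2\rceil$.

**LEMMA 5.4.** *There are Borel maps $\psi_n:\mathbb X\to\mathbb R^{q_n}$, with $|\psi_n|\le1$, having the following properties.*

*(a) Almost surely, for all large $n$, the matrix $\Sigma_n=\sum_i\psi_n(x_i)\psi_n(x_i)'$ has operator norm at most $n/(4k_n)$.*

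*(b) Outside negligible events, $\kappa>n^\sigma$ implies that the vectors $\tilde s_j=\sum_{i\in S_j}\psi_n(x_i)$ are $(k_n,n/4)$-spread.*

PROOF. Let $\epsilon=n^{-\sigma\gamma/(2+c_2)}$, and let $z_1,\dots,z_{q_n}$ be a maximal $\epsilon$-separated set. The vector with coordinates $(2-\rho(x,z_h)/\epsilon)_+$ has norm at least one. Its normalization $\bar\psi(x)$ therefore has Lipschitz constant at most $\sqrt{q_n}/\epsilon\le Cn^{\sigma\gamma/2}$. Choose $M$ with $G(g_t\le M)>3/4$, and put
$$\psi_n=\bar\psi\,1_{\{g_t\le M\}},\qquad I_n=\{i\le n:g_t(x_i)\le M\}.$$

By **B2**, each set $B(z_h,2\epsilon)\cap\{g_t\le M\}$ has $G$-probability at most $CM\epsilon^{c_3}=o(1/k_n)$. By Hoeffding's inequality and the Borel-Cantelli lemma, a.s. for large $n$ each of these sets contains at most $n/(4k_n)$ observations, and $|I_n|\ge3n/4$. Part (a) follows on summing the inequality
$$(v'\bar\psi(x_i))^2\le\sum_{h:\rho(x_i,z_h)<2\epsilon}v_h^2$$
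over $i\in I_n$.

The vectors $\bar\psi(x_i)$ have unit length. Thus, for $\dim W<k_n$, part (a) gives
$$\sum_{i\in I_n}\operatorname{dist}(\bar\psi(x_i),W)\ge\sum_{i\in I_n}\operatorname{dist}^2(\bar\psi(x_i),W)\ge|I_n|-k_n\|\Sigma_n\|\ge n/2.$$
Comparing each $\bar\psi(x_i)$ with the value at its cluster location, we obtain
$$\sum_j\operatorname{dist}(\tilde s_j,W)\ge\frac n2-2\sum_j\sum_{i\in S_j}|\bar\psi(x_i)-\bar\psi(\mu_j)|.$$
Under $\mathbb M$, given $\omega$ with $\kappa>n^\sigma$, the summands on the right are independent and lie in $[0,2]$. Their means are uniformly $o(1)$, by **B3** and the Lipschitz bound. Their sum therefore exceeds $n/8$ with exponentially small probability, which proves (b). $\square$

PROOF OF THEOREM 2.1(b). Fix the features, and let $\varepsilon_i$ be independent centered variables, each confined to an interval of length one. Hoeffding's inequality gives
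$$\Pr\Big(\Big|\sum_i\varepsilon_i\phi(x_i)\Big|>\sqrt n\log n\Big)\le2qe^{-2(\log n)^2/q}.\tag{5.9}$$
Put $\zeta=\sum_i\varepsilon_i\psi_n(x_i)$ and let $\xi$ be an independent standard normal vector. When the bound of Lemma 5.4(a) holds, Hoeffding's lemma gives
$$Ee^{4k_n|\zeta|^2/n}=Ee^{\sqrt{8k_n/n}\,\xi'\zeta}\le\det(I-2k_n\Sigma_n/n)^{-1/2}\le e^{2k_n}.$$
The last step uses $\operatorname{tr}\Sigma_n\le n$ and $(1-v)^{-1/2}\le e^v$ for $0\le v\le1/2$. Hence
$$\Pr(|\zeta|>\sqrt n)\le e^{-2k_n}.\tag{5.10}$$

Take a finite $k$, let $\phi$ be as in Lemma 5.2, and let $A_n$ be the event
$$\Big|\sum_i(1_{\{y_i=1\}}-p_1)\phi(x_i)\Big|\le\sqrt n\log n,\qquad\Big|\sum_i(1_{\{y_i=1\}}-p_1)\psi_n(x_i)\Big|\le\sqrt n.$$
By (5.9) and (5.10), under $H_0$ the event $A_n$ occurs for all large $n$, a.s.

Under $\mathbb M$, given $\mathbf x$, $\omega$ and the $\nu_j$, the same bounds apply to $\varepsilon_i=1_{\{y_i=1\}}-\nu_{j1}$, $i\in S_j$. Thus, apart from a conditional probability smaller than every power of $n$, $A_n$ implies
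$$\Big|\sum_j(\nu_{j1}-p_1)s_j\Big|\le2\sqrt n\log n,\qquad\Big|\sum_j(\nu_{j1}-p_1)\tilde s_j\Big|\le2\sqrt n.\tag{5.11}$$

Discard the negligible events of Lemmas 5.2–5.4 and the negligible event $\{N>n/(128C_0)\}$. Apply Lemma 5.1(a) conditionally on $(\mathbf x,\omega)$.

- If $\kappa\le n^\sigma$, then $N\le n^{1-\eta}$. The first inequality in (5.11) has probability at most $\{4C_0\delta^{-2}n^{-\eta}(\log n)^2\}^{\theta k}$.
- If $\kappa>n^\sigma$, the second inequality has probability at most $(64C_0N/n)^{\theta k_n}\le2^{-\theta k_n}$.

Since $k(g_t)=\infty$, for any $A$ we can choose $k$ so that $\mathbb M(A_n\mid\mathbf x)=O(n^{-A})$ a.s. Condition on the whole feature sequence. By (5.3), Markov's inequality and the Borel-Cantelli lemma, $R_n\le n^{2-A}$ eventually, a.s. Thus $BF=O(n^{r/2+2-A})$ a.s., with $A$ arbitrary. $\square$

PROOF OF THEOREM 2.1(c). The mixture (2.1) is bounded away from zero. Apply (5.7) with $q=k$ and $\epsilon=1/n$, and restrict $\kappa$ to within $1/n$ of $\kappa_0$. By **B1**, the resulting densities are uniformly within $C/n$ of $g_t$. Hence $m_X\ge n^{-C}\prod_ig_t(x_i)$ for large $n$. By (5.4) and (5.5), for a sufficiently large constant $C_1$,
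$$\mathbb M(N>C_1\log n\mid\mathbf x)=O_P(n^{-kr}).$$

Let $A_n$ now be the event that $|\sum_i(1_{\{y_i=l\}}-p_l)\phi(x_i)|\le\sqrt n\log n$ for every $l\le r$. Its true probability tends to one. By (5.9), Lemma 5.2 and Lemma 5.1(b) with $\tau=2\sqrt n\log n$,
$$\mathbb M(A_n\mid\mathbf x)=O_P\big(\{(\log n)^2/\sqrt n\}^{kr}\big).$$
The conclusion follows from (5.3) and Markov's inequality. $\square$

**5.3. Proof of Theorem 3.1.** We use Theorem 2.1 and Proposition 4.1 of [4] in the following form. For vMF kernels, a DP with a base measure of full support, and a fixed precision prior with unbounded support, every uniform neighborhood of a continuous joint density has positive prior probability.

The same priors then charge all KL neighborhoods of $f_t$ whenever $g_t$ has finite entropy. Indeed, put $f_M=\min\{\max(f_t,1/M),M\}$. As $M\to\infty$, we have $\int f_M\to1$ and
$$\int f_t\log(f_t/f_M)\le\int_{f_t>M}f_t\log f_t\to0.$$
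Approximate $f_M$ almost everywhere by continuous functions with values in $[1/M,M]$, and normalize. This gives a positive continuous density $f^*$ with $KL(f_t;f^*)<\epsilon/2$. Every $f$ in a sufficiently small uniform neighborhood of $f^*$ has $KL(f_t;f)<\epsilon$.

Next, substituting $t=1-v/\kappa$ in $c_d(\kappa)\propto\int_{-1}^1e^{\kappa t}(1-t^2)^{d/2-1}dt$ gives
$$c_d(\kappa)\kappa^{d/2}e^{-\kappa}\propto\int_0^{2\kappa}e^{-v}v^{d/2-1}(2-v/\kappa)^{d/2-1}\,dv.$$
For $d\ge2$ this increases strictly to a finite limit. Let $\vartheta(\kappa)$ be this function divided by its limit, and let $\pi=\mathrm{Gam}(a_0,b_0)$. Then (3.1) is $d\pi_n=\vartheta^nd\pi/\int\vartheta^nd\pi$. For each $M$,
$$\pi_n([0,M])\le\frac{\{\vartheta(M)/\vartheta(M+1)\}^n}{\pi([M+1,\infty))}.$$
We may therefore take $\mathcal J=\{\infty\}$, and then every density has infinite order.

Given $\epsilon>0$, choose $M$ with $\vartheta(M)\ge e^{-\epsilon}$. Then $\pi_n\ge e^{-n\epsilon}\pi$ on $[M,\infty)$. Applying the KL support statement to $\pi(\cdot\mid[M,\infty))$ verifies **B4**. Parts (a) and (b) of Theorem 2.1 complete the proof. $\square$

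**5.4. Proof of Theorem 3.2.** Part (a) follows from Theorem 2.1(b) and the KL support statement in §5.3.

For (b), write $\Pi$ for the fixed prior. In the minimal representation (2.1), $\kappa_0>0$, the weights are positive and the locations are distinct. Put
$$P^0=\sum_jw_j^0\delta_{\mu_j^0},\qquad D_L=k(d+L)+w_0.$$
We show that $m_1/\prod_if_t(x_i,y_i)$ has order $n^{-D_L/2}$. In this subsection we also allow $L=1$, with $\nu\equiv1$ and no condition on $\mathbf a$. That case gives the order of $m_X/\prod_ig_t(x_i)$.

The lower bound is the analogue of [1, Theorem 1], with a similar stick-breaking construction. For the upper bound we use local moment constraints of the kind found in [7], [10] and [1]. The additional work is to obtain the exact power and to allow an unknown precision.

We begin with a variant of a familiar identifiability fact (see [12]).

**LEMMA 5.5.** *If $v_1,\dots,v_M\in\mathbb R^{d+1}$ are distinct, the $R_i$ are polynomials, and $\sum_iR_i(x)e^{v_i'x}=0$ on $S^d$, then each $R_i$ vanishes on $S^d$.*

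PROOF. Take a great circle on whose plane the $v_i$ have distinct projections, and parametrize it by $|z|=1$. The identity becomes $\sum_i\tilde R_i(z)e^{\alpha_iz+\bar\alpha_i/z}=0$, with Laurent polynomials $\tilde R_i$ and distinct $\alpha_i\in\mathbb C$. It extends analytically to all $z\ne0$. Let $z\to\infty$ along a ray on which the numbers $\operatorname{Re}(\alpha_iz)$ are distinct. If any $\tilde R_i$ were nonzero, one term would dominate, which is impossible. The union of such great circles is dense. $\square$

The proof of the next lemma is a weighted form of the gamma process derivation ([17]) of the Cifarelli-Regazzini identity [5].

**LEMMA 5.6.** *Let $Q\sim DP(\alpha F)$ with $F$ nonatomic. Let $h\ge0$ be bounded with $F\log h>-\infty$. Let $\mathbf e$ be a bounded $\mathbb R^b$-valued function whose law under $F$ has a bounded density. Then*
$$\Pr(Qh\le u,\ |Q\mathbf e|\le u)\le Cu^{\alpha+b},\qquad u>0.$$

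PROOF. Let $w^*$ be the largest weight of $Q$. We first show that
$$E\{(w^*)^{-\beta}(Qh)^{-\alpha}\}<\infty\quad\text{for all }\beta>0.\tag{5.12}$$
Let $T\sim\mathrm{Gam}(\alpha,1)$ be independent of $Q$, so that $TQ$ is a gamma process. Compute $u^{-\alpha}E\{(w^*)^{-\beta}e^{-TQh/u}\}$ first by integrating out $T$, and then by exponentially tilting the Poisson process of jumps. The result is
$$E\{(w^*)^{-\beta}(u+Qh)^{-\alpha}\}=e^{-\alpha F\log(u+h)}\,\tilde E(w^*)^{-\beta}.$$
Under $\tilde E$, the jump sizes are Poisson with intensity $\alpha v^{-1}F(e^{-v(1+h/u)})\,dv\le\alpha\,dv/v$. Given the largest jump, the others form the restriction of this process to smaller sizes. Therefore
$$\tilde E\exp(1/w^*-1)\le\exp\Big\{\alpha\int_0^1(e^v-1)\frac{dv}v\Big\},$$
uniformly in $u$. Letting $u\downarrow0$ proves (5.12).

Let $Z$ be the contribution to $Qh$ of all atoms but the largest. Integrating over the location of the largest atom bounds the probability in the lemma by $Cu^bE\{(w^*)^{-b};Z\le u\}$.

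Write $Q=V\delta_\zeta+(1-V)\tilde Q$, where the first atom is a size-biased pick. Then $V\sim\mathrm{Beta}(1,\alpha)$ is independent of $\tilde Q\sim DP(\alpha F)$. Let $\tilde w^*$ be the largest weight of $\tilde Q$. The pick is the largest atom with conditional probability $w^*$, so
$$E\{(w^*)^{-b};Z\le u\}=E\{V^{-b-1};\ V\ge(1-V)\tilde w^*,\ (1-V)\tilde Qh\le u\}.$$
On this event $V\ge\tilde w^*/2$. Since $\Pr(1-V\le v)\le v^\alpha$, the right side is at most $u^\alpha E\{(2/\tilde w^*)^{b+1}(\tilde Qh)^{-\alpha}\}$. Now use (5.12). $\square$

Define
$$\Delta_q(P,\kappa)=\max_l\sup_\phi\Big|\int\phi(x)\{f(x,l;P,\kappa)-f_t(x,l)\}\lambda_1(dx)\Big|,$$
where $\phi$ ranges over polynomials of degree at most $q$ with $|\phi|\le1$ on $S^d$.

**PROPOSITION 5.7.** *If $L=1$ or all $a_l\ge1$, there is a $q$ such that $\Pi(\Delta_q\le t)\le Ct^{D_L}$ for all $t>0$.*

PROOF. It suffices to consider small $t$. As $\Delta_q$ increases with $q$, we may enlarge $q$ finitely many times. Fix an integer $M>D_L$. We use the same letter for $P$ and its location marginal, and write $P_B$ for its normalized restriction to locations in $B$.

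*Step 1: moment constraints.* Put $T_\kappa\phi(\mu)=K_{\mu,\kappa}\phi$. By the Funk-Hecke formula, $T_\kappa$ multiplies spherical harmonics of degree $\ell$ by the Bessel ratio $I_{\ell+(d-1)/2}(\kappa)/I_{(d-1)/2}(\kappa)$. This ratio is positive and smooth for $\kappa>0$, and tends to one as $\kappa\to\infty$. So $T_\kappa$ is invertible on polynomials and preserves degree.

If $\Delta_q\le t$ and $\psi$ is a polynomial of degree at most $q$, taking $\phi=T_\kappa^{-1}\psi$ gives
$$P(\nu_l\psi)=p_lP^0(T_{\kappa_0}T_\kappa^{-1}\psi)+O(t).\tag{5.13}$$
The implied constant depends on $\psi$ but not on $q$, and is uniform for $\kappa$ bounded away from zero.

For $\kappa=\kappa_0+s$ with $|s|\le\kappa_0/2$, we have
$$P^0(T_{\kappa_0}T_\kappa^{-1}\psi)=P^0\psi+s\mathcal L\psi+O(s^2),$$
where the linear functional $\mathcal L$ is determined by
$$\mathcal L(T_{\kappa_0}\phi)=-\int\phi(x)\sum_jw_j^0\,\partial_\kappa K(x;\mu_j^0,\kappa_0)\,\lambda_1(dx).\tag{5.14}$$

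Put $u=t+|s|$ and $h(\mu)=\prod_j(1-\mu'\mu_j^0)$. The polynomial $h$ is comparable to the squared distance to the nearest $\mu_j^0$, and (5.13) gives $Ph=O(u)$.

Now let $\psi$ be any fixed bounded Borel function that is smooth near the $\mu_j^0$. Choose a polynomial with the same values and gradients at these points. The two functions differ by at most $Ch$. Hence, for $q$ large enough,
$$P(\nu_l\psi)=p_lP^0\psi+O(u).\tag{5.15}$$

*Step 2: prior probability of these constraints.* Let $V\subseteq S^d$ be a fixed Borel set whose interior contains all the $\mu_j^0$. Divide it into Voronoi cells $V_1,\dots,V_k$ about these points. Let $e_j(\mu)\in\mathbb R^d$ be normal coordinates centered at $\mu_j^0$. Their law under $H$ has a bounded density.

Put $U=(P(V_j)/P(V))_{j\le k}$. Apply (5.15) to $1_{V_j}$ and to the coordinates of $1_{V_j}e_j$. For small $u$, the inequality $\Delta_q\le t$ implies the event
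$$\mathcal E_u=\Big\{|U-w^0|\le Cu,\quad P_{V_j}h+|P_{V_j}e_j|+|P_{V_j}\nu-p|\le Cu\ \text{ for all }j\Big\}.$$
The Dirichlet vector $U$ and the processes $P_{V_j}$ are independent. Lemma 5.6, with $b=d+r$ and $\alpha=w_0H(V_j)$, yields
$$\Pr(\mathcal E_u)\le Cu^{k-1+k(d+r)+w_0H(V)}.\tag{5.16}$$
In particular, taking $V=S^d$,
$$\Pi(\Delta_q\le t\mid\kappa)\le Cu^{D_L-1}.\tag{5.17}$$
We need to improve this when $|s|$ is much larger than $t$.

*Step 3: a change of precision requires mass in many places.* We claim that there are disjoint closed balls $B_1,\dots,B_M$ avoiding the $\mu_j^0$, an integer $q$ and a constant $c_*>0$ such that
$$0<|s|\le c_*,\quad\Delta_q(P,\kappa_0+s)\le c_*|s|\quad\Longrightarrow\quad\min_iP(B_i)\ge c_*|s|.\tag{5.18}$$

Call a sequence $(P_q,s_q)$ *tangent* if $0\ne s_q\to0$ and $\Delta_q(P_q,\kappa_0+s_q)=o(|s_q|)$. By Step 1, $(P_q\psi-P^0\psi)/s_q\to\mathcal L\psi$ for every polynomial $\psi$. The measures $h\,dP_q/|s_q|$ have bounded mass. Pass to a subsequence on which they converge weakly to some $\xi$ and $s_q$ has a constant sign $\varsigma$. If $\psi$ and its derivatives of order at most two vanish at every $\mu_j^0$, then $\psi/h$ extends continuously by zero, and
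$$\varsigma\mathcal L\psi=\int(\psi/h)\,d\xi.\tag{5.19}$$

We show that $\xi$ has infinite support. Otherwise, (5.19) makes $\mathcal L$ a linear combination of derivatives of order at most two at the points of the finite set $\operatorname{supp}\xi\cup\{\mu_1^0,\dots,\mu_k^0\}$. By (5.14), $\sum_jw_j^0\partial_\kappa K(x;\mu_j^0,\kappa_0)$ is then a linear combination of the corresponding $\mu$-derivatives of $K(x;\mu,\kappa_0)$. Lemma 5.5 allows us to equate the coefficients of $e^{\kappa_0x'\mu_1^0}$.

Use coordinates $x=(x_0,\bar x)$ with $\mu_1^0=(1,0)$, and the chart $\mu=(\sqrt{1-|v|^2},v)$. We obtain
$$x_0=\alpha+\beta'\bar x+\kappa_0\bar x'A\bar x-x_0\operatorname{tr}A\qquad\text{on }S^d,$$
for a scalar $\alpha$, a vector $\beta$ and a symmetric matrix $A$. The part that is odd in $x_0$ gives $\operatorname{tr}A=-1$. The even part is a polynomial identity on $|\bar x|\le1$ and gives $A=0$. This is a contradiction.

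Apply (5.19) to $h^2\psi$. It shows that the nonzero positive measure $h\,d\xi$ has moments $\varsigma\mathcal L(h^2\psi)$. Thus $\varsigma$ is the sign of $\mathcal L(h^2)$, and $h\,d\xi$ is the same for all tangent sequences and all such subsequences.

Choose disjoint closed balls $B_i$, avoiding the $\mu_j^0$, about $M$ points of the support of this measure. Every tangent sequence then satisfies $\liminf_qP_q(B_i)/|s_q|>0$ for each $i$. If no tangent sequence exists, choose the balls arbitrarily. In either case, failure of (5.18) for every pair $(q,c_*)=(q,1/q)$ would produce a tangent sequence with $\min_iP_q(B_i)/|s_q|\to0$. This proves the claim. It remains true if $q$ is increased or $c_*$ is decreased.

*Step 4: precisions near $\kappa_0$.* Suppose that $t\le c_*|s|$ and $|s|\le c_*$. Take $V=S^d\setminus\bigcup_iB_i$, and put $Z=(P(B_i))_{i\le M}$. If $\Delta_q\le t$, then (5.18) and $Ph=O(u)$ give $cu\le Z_i\le Cu$. For $c_*$ small, the Dirichlet density of $Z$ on this region is at most $Cu^{w_0H(V^c)-M}$.

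Choose polynomials $\psi_1,\dots,\psi_M$ such that $\psi_i$ is within $1/(8M)$ of $1_{B_i}$ on all the balls and at all the $\mu_j^0$. We have
$$P\psi_i=P_V\psi_i+\sum_{i'}Z_{i'}\,(P_{B_{i'}}\psi_i-P_V\psi_i).\tag{5.20}$$
On $\mathcal E_u$, $P_V\psi_i\to P^0\psi_i$ uniformly as $u\to0$. For $c_*$ small, the coefficient matrix in (5.20) is therefore within $1/2$ of the identity in operator norm.

By (5.13), each $P\psi_i$ must be within $O(t)$ of a number depending only on $\kappa$. Given $\kappa$, $P_V$ and the $P_{B_i}$, this confines $Z$ to a set of diameter $O(t)$. The vector $Z$ is independent of the conditioning variables, and $\mathcal E_u$ is determined by $P_V$. Combining the density bound with (5.16) gives
$$\Pi(\Delta_q\le t\mid\kappa)\le Cu^{D_L-1}(t/u)^M.$$
If $t>c_*|s|$, the same bound follows from (5.17). As $M>D_L$ and the density of $\pi$ is bounded near $\kappa_0$,
$$\Pi(\Delta_q\le t,\ |\kappa-\kappa_0|\le c_*)\le Ct^M\int_{\mathbb R}(t+|s|)^{D_L-1-M}ds\le Ct^{D_L}.$$

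*Step 5: the remaining precisions.* The set of pairs $(Q^*,\kappa^*)\in\mathcal M(S^d)\times[0,\infty]$ with $|\kappa^*-\kappa_0|\ge c_*$ is compact. It suffices to find, for each such pair, a neighborhood and a $q$ such that the part of $\{\Delta_q\le t\}$ in that neighborhood has prior mass $O(t^M)$.

If $\int K_{\mu,\kappa^*}dQ^*\ne G$, some polynomial distinguishes the two laws. Then $\Delta_q$ is bounded away from zero on a neighborhood.

Otherwise $\kappa^*>0$, because $G$ is non-uniform. Moreover, $Q^*$ has infinite support. For finite $\kappa^*$ this follows from Lemma 5.5 and $\kappa^*\ne\kappa_0$, and for $\kappa^*=\infty$ it follows from $Q^*=G$.

Choose $M$ disjoint closed balls $B_i$ with positive $Q^*$-mass and $Q^*$-null boundaries, such that their complement $V$ also has positive mass. The signed measures $Q^*_{B_i}-Q^*_V$ are linearly independent, so there are polynomials $\psi_i$ dual to them. On a small neighborhood, the matrix in (5.20) is within $1/2$ of the identity, and all $M+1$ cell masses are bounded below. As in Step 4, (5.13) confines $Z$ conditionally to a set of diameter $O(t)$, on which its density is now bounded. This gives the required bound $O(t^M)$. $\square$

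PROOF OF THEOREM 3.2(b). Let $t=n^{-1/2}$. Consider the following event $\mathcal B$ in the stick-breaking representation:

- The first $k-1$ fractions are within $t$ of those of $P^0$, and the $k$th exceeds $1-t$.
- For $j\le k$, $|\mu_j-\mu_j^0|\le t$ and $|\nu_j-p|\le t$.
- $|\kappa-\kappa_0|\le t$.

For any $\mathbf a$,
$$\Pi(\mathcal B)\ge c\,t^{k-1}\,t^{w_0}\,t^{k(d+r)}\,t=c\,t^{D_L}.$$
On $\mathcal B$, $|f/f_t-1|\le Ct$. Hence the iid variables $\int\log(f/f_t)(x_i,y_i)\,\Pi(df\mid\mathcal B)$ have mean and variance $O(1/n)$. By Jensen's inequality,
$$\log\frac{m_1}{\prod_if_t(x_i,y_i)}\ge-\frac{D_L}2\log n+O_P(1).\tag{5.21}$$

For the reverse inequality, suppose that $L=1$ or all $a_l\ge1$, and take $q$ from Proposition 5.7. Let $A_n$ be the event that the empirical mean of $\phi(x)1_{\{y=l\}}$ is within $Bt$ of its true mean, for all $l$ and $\phi$ in the definition of $\Delta_q$. These functions form a bounded subset of a finite-dimensional space, so $A_n$ has true probability at least $1-C/B^2$.

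Under a density with $\Delta_q\ge2Bt$, Hoeffding's inequality bounds the probability of $A_n$ by $2e^{-n\Delta_q^2/8}$. Summing over dyadic ranges of $\Delta_q$ and using Proposition 5.7,
$$E_t\Big[\frac{m_1}{\prod_if_t(x_i,y_i)}1_{A_n}\Big]=\mathbb M(A_n)\le C_B\,t^{D_L}.$$
As $B$ is arbitrary, Markov's inequality gives the reverse of (5.21).

The case $L=1$ now shows that
$$\log\frac{m_X}{\prod_ig_t(x_i)}=-\frac{D_1}2\log n+O_P(1).$$
Combine this with (5.2), (5.21) and $D_L-D_1=kr$. For every $\mathbf a$,
$$\log BF\ge-\frac{(k-1)r}2\log n+O_P(1),$$
and the reverse inequality holds when all $a_l\ge1$. $\square$
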